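# Residual Growth on Reused Data: The Sample Complexity of Train–Test Gradient Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment certificates for residual expansion treat the model as independent of the training sample. A network grown from that sample violates this assumption. We determine how many examples are needed to keep $L$ successive directions, all computed from one sample, positively aligned with the population gradient. For weak signals and rules that work from training gradients, the answer up to constants is
$$\min\Big\{L/d_\parallel,\ \sqrt{L/(d_\parallel d_{\rm tr})}\Big\}.$$
Here $d_\parallel$ is the directional effective dimension and $1/d_{\rm tr}$ is the gradient noise scale. The upper bound uses only second moments. If every direction must be aligned, the lower bound extends, up to a logarithm, to all algorithms, including those that see the raw data and know the architecture. At width $N$, the number of rounds that a large sample of size $M$ supports in the worst case is $M^2d_{\rm align}/\sqrt N$, up to logarithms. The proof also gives an unconditional $\Omega(\sqrt L)$ lower bound for adaptive data analysis against a fixed, public analyst.

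## 1 Introduction

A network can be grown by inserting a block that initially changes nothing and then moving it along a direction computed from training data. Cheng et al. (2026) proposed that width makes such directions easier to observe. Zhang et al. (2026) made this quantitative. For a fixed model, let $\mu_M$ and $g_K$ be the activation gradients averaged over $M$ training and $K$ test examples. They proved
$$\Pr(\mu_M^\top g_K\le0)\le\frac1{1+n_{\rm eff}\,d_{\rm align}},\qquad n_{\rm eff}=\frac{MK}{M+K+1},\tag{1}$$
and observed that the effective alignment dimension $d_{\rm align}$ increases with width.

Bound (1) needs the training examples to remain i.i.d. given the model, and a single training step can destroy its conclusion. Take $x\sim\mathcal N(0,I_N)$ and the loss $\|b-x\|^2/2$. A gradient step of size $1/2$ from $b=0$ gives $b=\bar x/2$, where $\bar x$ is the sample mean. The training gradient is now $-\bar x/2$ and the population gradient is $+\bar x/2$. For fixed $M,K$ and $N\to\infty$, we have $d_{\rm align}\sim N/(16M^2)$. The right side of (1) tends to zero while the misalignment probability tends to one.

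We therefore ask how many aligned expansions one training set can support when the model depends on that set, and how this number depends on width. We allow the best possible rule for choosing directions.

**Contributions.** ❶ We give an efficient rule whose alignment guarantee survives data reuse and needs no spectral assumption. ❷ We prove that its sample size is optimal: up to constants among gradient rules, and up to logarithms among all algorithms on long runs. ❸ We identify $d_{\rm align}/\sqrt N$ as the quantity that governs long runs, so width improves the worst-case guarantee only if $d_{\rm align}$ outgrows $\sqrt N$.

## 2 Related Work

Function-preserving growth goes back to Net2Net (Chen et al. 2016). The closest alignment results are the single-insertion bounds of Cheng et al. (2026) and Zhang et al. (2026). Litman and Guo (2026) relate training and test motion along a trajectory. The gradient noise scale is due to McCandlish et al. (2018).

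Our tools come from adaptive data analysis. Adding noise allows $L$ adaptive scalar queries to be answered from about $\sqrt L$ samples (Dwork et al. 2015a; Bassily et al. 2016), also under variance bounds (Feldman and Steinke 2017). Zhou et al. (2018) applied this idea to gradient descent. Our upper bound follows this line, using clipped noisy gradients (Abadi et al. 2016) with a data-dependent threshold (compare Andrew et al. 2021).

The corresponding lower bounds use fingerprinting, which identifies training examples through their correlation with the answers (Hardt and Ullman 2014; Steinke and Ullman 2015; Dwork et al. 2015b). We borrow that principle, but two obstacles arise. First, a vector can have a positive inner product with the mean while being a useless estimate of it. Second, those attacks use an analyst who knows the population, and an architecture does not. Elder (2016) asked what remains when this advantage is removed, and proved a bound of roughly $L^{1/4}$ for a family of mechanisms. Nissim et al. (2023) obtained $\sqrt L$ for efficient mechanisms under public-key assumptions. To our knowledge, Theorem 3 and Corollary 5 are the first unconditional bounds of this order against all mechanisms in that setting.

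## 3 Assumptions and Notation

### 3.1 Basic Assumptions

An example $x\sim\mathcal D$ includes its label. The training sample $S$ consists of $M$ independent examples. Constants $c,C,C_0,C_1,L_0$ are positive and absolute.

**Assumption 1 (Growth scheme).** Growth has $L$ rounds, and round $t$ produces a direction $u_t\in\mathbb R^N$. The activation gradient in round $t$ is a measurable function
$$q_t(x;u_1,\dots,u_{t-1})\in\mathbb R^N$$
with finite second moment under $\mathcal D$ for every history.

We call $(q_t)$ a *scheme* of width $N$. It encodes the architecture, loss, insertion points and step sizes. The network depends on $S$ through the earlier directions, and ordinary training steps can be counted as rounds. Like (1), the model places no restriction on the architecture. Appendix E realizes every scheme as a residual network.

A *rule* is any randomized map from $S$ to $(u_1,\dots,u_L)$, and it may depend on the scheme. A *gradient rule* is not told the scheme. It chooses $u_t$ from the per-example training gradients of rounds $1,\dots,t$ and its own randomness.

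### 3.2 Key Alignment Quantities

Let $\bar\mu_t$ and $\Sigma_t$ be the mean and covariance of $q_t$ on a fresh example, at the realized history. Dropping $t$, put
$$d_\parallel=\frac{\|\bar\mu\|^4}{\bar\mu^\top\Sigma\bar\mu},\qquad d_2=\frac{\|\bar\mu\|^4}{\|\Sigma\|_F^2},\qquad d_{\rm align}=\min\{d_\parallel,d_2\},\qquad d_{\rm tr}=\frac{\|\bar\mu\|^2}{\operatorname{tr}\Sigma}.$$
The first three are those of Zhang et al. All four are zero if $\bar\mu=0$. Otherwise a zero denominator gives $+\infty$. Comparing matrix norms gives
$$\sqrt{d_2/N}\le d_{\rm tr}\le\sqrt{d_2}\le d_\parallel.\tag{2}$$

Fix $0<\beta\le\alpha\le1$. Round $t$ is *visible* if $d_\parallel\ge\alpha$ and $d_{\rm tr}\ge\beta$. It is *aligned* if $u_t^\top\bar\mu_t>0$, so that $-u_t$ is a descent direction for the population risk. It *fails* if it is visible and not aligned. We compare with the population because a test sample is independent of the whole process, so its fluctuations can still be bounded by Cantelli's inequality.

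## 4 Main Results

### 4.1 Main Theorems

Our first result is a certificate that remains valid under reuse.

**Theorem 1 (Alignment on reused data).** Let $\delta\in(0,1/2)$ and
$$M\ge C\min\Big\{\frac{L}{\alpha\delta},\ \sqrt{\frac{L}{\alpha\beta}}\,\log\frac1\delta\Big\}.$$
There is a gradient rule such that, for every scheme of any width and every $\mathcal D$, each round fails with probability at most $\delta$.

The first term uses a fresh batch in each round. For the second, the rule clips batch gradients at a self-chosen threshold, sums them and adds Gaussian noise. It does not need to know the scale of the gradients.

The lower bounds assume $\alpha\le\alpha_0$, an absolute constant fixed in Appendix B.

**Theorem 2 (Optimality among gradient rules).** Let $\alpha\le\alpha_0$, $N\ge\alpha/\beta$ and
$$M\le c\min\Big\{\frac L\alpha,\ \sqrt{\frac{L}{\alpha\beta}}\Big\}.$$
For every gradient rule there are a scheme of width $N$ and a distribution for which the expected number of failed rounds is at least $0.4L$.

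Thus, at failure probability $0.1$ per round, a sample of size $M\ge C/\alpha$ supports
$$L\asymp M\alpha\,(1+M\beta)$$
rounds. Fresh batches already give $M\alpha$. Reuse gains only a constant factor until $M$ reaches the gradient noise scale $1/\beta$. Beyond that point the number of rounds is quadratic in $M$.

A practitioner can do more than a gradient rule, for example inspect raw inputs, evaluate other weights, or search over all future trajectories. The next theorem covers all such methods.

**Theorem 3 (Optimality among all rules).** Let $\alpha\le\alpha_0$, $N\ge\alpha/\beta$, $L\ge L_0$ and $L'=L/\log L$. There are a single scheme of width $N$ and a prior on distributions with the following property. If
$$M\le c\min\Big\{\frac{L'}\alpha,\ \sqrt{\frac{L'}{\alpha\beta}}\Big\},$$
then every rule, even one that knows the scheme and the prior, fails in some round with probability at least $3/4$.

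Theorem 1 with $\delta=1/(4L)$ avoids all failures with probability at least $3/4$. For $L\ge\alpha/\beta$, both bounds are within a factor $O(\log L)$ of $\sqrt{L/(\alpha\beta)}$.

### 4.2 The Role of Width

Given a condition on $(\bar\mu,\Sigma)$, let $M^*$ be the least sample size with the following property. For every scheme of width $N$ and length $L$, some rule aligns all rounds satisfying the condition, with probability at least $3/4$ under every $\mathcal D$. Write $M^*\approx X$ for $cX/\log L\le M^*\le CX\log L$.

**Corollary 4 (Width laws).** Let $L\ge L_0$.

(a) For the condition $d_{\rm align}\ge d$, with $0<d\le\alpha_0^2$ and $L\ge N^{3/2}$,
$$M^*\approx N^{1/4}\sqrt{L/d}.$$

(b) For the condition $\bar\mu\ne0$ and $\|\bar\mu\|^2\ge\alpha\lambda_{\max}(\Sigma)$, with $\alpha\le\alpha_0$ and $L\ge N$,
$$M^*\approx\sqrt{LN}/\alpha.$$

In (1), width acts only through $d_{\rm align}$. Part (a) shows that no certificate for long runs can both ignore $N$ and be sharp: at fixed $d_{\rm align}$, a wider model needs more data.

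Part (b) covers the spectral and signal-growth conditions of Cheng et al., under which $\alpha$ is proportional to $N$. While $\alpha\le\alpha_0$, the sample requirement then falls as $N^{-1/2}$, compared with the $N^{-1}$ in their fixed-model bound. The number of supported rounds is proportional to $NM^2$, up to logarithms.

The case of width one answers the question of Elder (2016).

**Corollary 5 (A public analyst).** For $L\ge L_0$ there are a prior on distributions and a deterministic analyst who asks $L$ queries with values in $[-1,1]$, each determined by the previous answers, with the following property. Any mechanism that estimates all their population means to within $1/2000$, with probability greater than $1/4$, needs $c\sqrt L$ samples. This holds even if the mechanism knows both the prior and the analyst and is computationally unbounded.

## 5 Conclusion

We determined how many aligned directions one training sample can supply. The directional dimension sets the cost of one direction, and the gradient noise scale sets how often the data can be reused.

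The results concern the sign of alignment and not the size of the risk decrease. The lower bounds use purpose-built networks, and Theorem 3 and Corollary 5 use inputs whose dimension can be exponential in $L$. They limit what any certificate based on these moments can promise, but do not predict the behavior of a particular Transformer. For unrestricted rules, the logarithmic gap and the exact rate for $L<\alpha/\beta$ remain open.

# Supplementary Material

## A Proof of Theorem 1

With a fresh batch of at least $1/(\alpha\delta)$ examples per round, Chebyshev's inequality bounds the failure probability of the batch mean by $\delta$. It remains to treat the second term.

**The rule.** Put
$$A=10^4,\qquad b=\lceil A/\alpha\rceil,\qquad T=\sqrt{2A\alpha/\beta},\qquad k=\lceil\log(2/\delta)\rceil.$$
Form $n=\lceil16Tk\sqrt L\rceil$ disjoint batches of size $b$, which is possible for large $C$. The same batches are used in all rounds.

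In round $t$, let $g_1,\dots,g_n$ be the batch means of $q_t$, and set
$$\tau=\inf\Big\{s>0:\sum_i\min\{1,\|g_i\|/s\}\le n/4\Big\},\qquad V_t=\sum_{i:\,g_i\ne0}\frac{g_i}{\max\{\tau,\|g_i\|\}}.$$
Output $u_t=V_t+2\sqrt{Lk}\,\gamma_t$, with independent $\gamma_t\sim\mathcal N(0,I_N)$.

**Sensitivity.** Let $w_i\in[0,1]$ be the norm of the $i$th summand, with $w_i=0$ if $g_i=0$. Then $\sum_iw_i\le n/4$, with equality when $\tau>0$.

Consider two inputs that differ only in $g_1$, with thresholds $\tau\le\tau'$. If $\tau=\tau'$, then $V_t$ changes by at most $2$. Otherwise $w_i\ge w_i'$ for $i\ne1$, and $\sum_iw_i\le n/4=\sum_iw_i'$. The change is then at most
$$w_1+w_1'+\sum_{i\ne1}(w_i-w_i')\le2w_1'\le2.$$
So, at any fixed history, replacing $k$ batches moves $V_t$ by at most $2k$.

**A sufficient event.** Fix $t$. At a history for which round $t$ is visible, define
$$Y_i=\frac{g_i^\top\bar\mu}{\|\bar\mu\|^2},\qquad r_i=\frac{\|g_i\|}{\|\bar\mu\|},\qquad H_i=\min\{|Y_i-1|,T+1\}+\min\{1,r_i/T\}.$$
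At other histories put $H_i=0$. Always $0\le H_i\le2T$.

For a batch independent of a visible history, $\mathbb E(Y_i-1)^2\le1/A$ and $\mathbb Er_i^2\le1+1/(b\beta)\le2\alpha/\beta$. Hence, for an independent batch at any history,
$$\mathbb EH_i^2\le4/A.\tag{3}$$

Suppose the round is visible and $\sum_iH_i\le n/4$. The second term of $H_i$ gives $\tau\le T\|\bar\mu\|$. Since $g_i=0$ implies $H_i\ge1$, at least $3n/4$ batch gradients are nonzero, so $\tau>0$.

Write $V_t=\tau^{-1}\sum_ic_ig_i$ with $c_i=\tau/\max\{\tau,\|g_i\|\}$. At most $n/4$ of the $c_i$ are below one. Also $c_i|Y_i|\le c_ir_i\le T$, so $c_i|Y_i-1|\le H_i$. Therefore $\sum_ic_iY_i\ge n/2$, and
$$V_t^\top\bar\mu/\|\bar\mu\|\ge n/(2T).$$
The noise cancels this margin with probability at most $\exp(-n^2/(32T^2Lk))\le e^{-k}$.

**Probability of the event.** Fix a set $I$ of $k$ batches. Obtain $S'$ from $S$ by replacing them with independent copies. Let $\Lambda$ be the likelihood ratio of $(u_1,\dots,u_{t-1})$ under $S$ relative to $S'$.

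For two Gaussians with covariance $s^2I$ and means at distance $\Delta$, the likelihood ratio has second moment $e^{\Delta^2/s^2}$. Here $\Delta\le2k$ and $s^2=4Lk$. Conditioning round by round gives $\mathbb E\Lambda^2\le e^k$ in the run on $S'$.

In that run the history is independent of the original batches in $I$. A change of measure, Cauchy–Schwarz and (3) show that, in the actual run,
$$\mathbb E\prod_{i\in I}H_i\le(4e/A)^{k/2}.$$
If $\sum_iH_i>n/4$, the sum of these products over ordered $k$-tuples of distinct indices is at least $(n/4-2Tk)^k\ge(n/8)^k$. Markov's inequality gives
$$\Pr\Big(\sum_iH_i>n/4\Big)\le\big(16\sqrt{e/A}\big)^k\le e^{-k}.$$
Round $t$ therefore fails with probability at most $2e^{-k}\le\delta$. ∎

## B Proof of Theorem 2

In both lower bounds, put
$$\rho=10^{-3},\qquad\alpha_0=\rho^2/4,\qquad p=4\alpha/\rho^2\le1.$$
Gradients occupy the first $m\le N$ coordinates, and we identify directions with their projections onto $\mathbb R^m$.

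Given $\sigma\in[m^{-1/2},1]$, call a round *strong* if $\bar\mu\ne0$ and
$$\|\bar\mu\|^2\ge\alpha\max\Big\{\lambda_{\max}(\Sigma),\ \frac{\operatorname{tr}\Sigma}{\sigma^2m},\ \frac{\|\Sigma\|_F}{\max\{1,\sigma^2\sqrt m\}}\Big\}.\tag{4}$$
If $\sigma=1$ and $m\le\alpha/\beta$, every strong round is visible.

**Lemma 6.** Let $q=I\,(w+\sigma\Pi\xi)$. Here $\xi\sim\mathcal N(0,I_m)$, $\Pi$ is an orthogonal projection, and $I$ is an indicator independent of $\xi$ with mean $p'\ge p/2$. If $\|w\|\ge\rho$, the round is strong.

*Proof.* We have $\bar\mu=p'w$ and $\Sigma\preceq p'(ww^\top+\sigma^2I_m)$. Each term in the maximum in (4) is at most $p'(\|w\|^2+1)\le2p'\|w\|^2/\rho^2$. Finally, $p'\ge2\alpha/\rho^2$. ∎

**Construction.** Take $\sigma=1$ and $m=\lfloor\alpha/\beta\rfloor$. We use the solution of Stein's (1972) equation for the sign function:
$$F(w)=e^{w^2/2}\int_{|w|}^\infty e^{-z^2/2}\,dz,\qquad wF(w)-F'(w)=\operatorname{sign}w\quad(w\ne0).$$
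This function is Lipschitz and satisfies $0<F\le\sqrt{\pi/2}$.

An example is $x=(\chi,\xi_1,\dots,\xi_L)$, with independent $\chi\sim\mathrm{Bernoulli}(p)$ and $\xi_t\sim\mathcal N(0,I_m)$. The scheme has independent parameters $\theta_t\sim\mathcal N(0,I_m/m)$. Let $a_t=u_t/\|u_t\|$, or $a_t=e_1$ if $u_t=0$, and put
$$w_t=\sqrt m\,a_t^\top\theta_t,\qquad s_t(x)=\sum_{r\le t}F(w_r)\,a_r^\top\xi_r.$$
Call $x$ *active* in round $t$ if $\chi=1$ and $|s_r(x)|\le2\sqrt L$ for all $r<t$. Set $q_t=\theta_t+\xi_t$ on active examples and $q_t=0$ on the others.

By Kolmogorov's inequality, a fresh example is active with probability at least $p(1-\pi/8)\ge p/2$. Lemma 6 shows that round $t$ fails whenever $\|\theta_t\|\ge\rho$ and $w_t\le0$.

**Alignment raises the training scores.** Condition on the rule's randomness, the flags $\chi_i$, all variables of earlier rounds, and the gradients $y_i=\theta_t+\xi_{i,t}$ of the $n_t$ active training examples. Then $a_t$ is fixed, and $\theta_t\sim\mathcal N(\hat\theta,I_m/\lambda)$ with $\lambda=m+n_t$ and $\lambda\hat\theta=\sum_iy_i$. Thus
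$$\sum_{i\text{ active}}\xi_{i,t}=m\theta_t-\lambda(\theta_t-\hat\theta).$$
Gaussian integration by parts gives
$$\mathbb E\sum_{i\text{ active}}F(w_t)\,a_t^\top\xi_{i,t}=\sqrt m\,\mathbb E\big[w_tF(w_t)-F'(w_t)\big]=\sqrt m\,\mathbb E\operatorname{sign}w_t.\tag{5}$$

**The scores are bounded.** Sum (5) over $t$. An example with $\chi_i=1$ contributes its score at its last active round. This is at most $2\sqrt L+\sqrt{\pi/2}\,\max_t\|\xi_{i,t}\|$. Gaussian concentration gives $\mathbb E\max_t\|\xi_{i,t}\|\le\sqrt m+\sqrt{2\log L}$. Hence, for small $c$,
$$\frac1L\sum_t\mathbb E\operatorname{sign}w_t\le4Mp\Big(\frac1{\sqrt{Lm}}+\frac1L\Big)\le0.1.$$
The average of $\Pr(w_t\le0)$ is therefore at least $0.45$. The chi-squared lower tail gives $\Pr(\|\theta_t\|<\rho)\le(e\rho^2)^{m/2}\le2\rho$. So the expected number of failures is at least $0.4L$, and the same holds for some fixed value of $(\theta_t)$. ∎

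## C Proof of Theorem 3

The preceding scheme contains the parameters $\theta_t$, so a rule that knows the scheme would succeed. We make three changes.

- Examples are deactivated by the data distribution itself, separately along every possible trajectory.
- A cutting-plane search turns aligned directions into an estimate of the mean.
- Further rounds force the rule to reveal the population's typical score.

**Proposition 7.** Let $m,J$ be positive integers with $mJ\ge C_0$, and let $\sigma\in[m^{-1/2},1]$. There are a scheme of width $m$ and length at most $C_1mJ\log(2mJ)$, and a prior on distributions, with the following property. If
$$Mp\le c\min\{\sigma m\sqrt J,\ \sigma^2mJ\},$$
then for every rule, with probability at least $3/4$, some strong round is not aligned.

### C.1 The distribution

Put $R=4\sqrt J$ and $h=\sigma R$. A *word* is
$$v=((a_1,b_1),\dots,(a_j,b_j)),\qquad 0\le j\le J,\quad a_l\in\{\pm m^{-1/2}\}^m,\quad b_l\in\{\pm1\}^m.$$
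Write $v_l$ for its prefix of length $l$. There are $4^{mJ}$ words of length $J$, and fewer shorter words.

An example consists of a flag $\chi\in\{0,1\}$ and a vector $x_v\in\mathbb R^m$ for every word of length less than $J$. Define its *score* and the *center* by
$$s_v(x)=\sum_{l\le j}a_l^\top x_{v_{l-1}},\qquad c_v=h\sum_{l\le j}\mathbf 1^\top b_l.$$
Call $x$ *active at $v$* if $\chi=1$ and $|s_w(x)-c_w|\le3h$ for every prefix $w$ of $v$, including $v$. This depends only on the flag and the entries at proper prefixes of $v$.

The prior draws independent $\theta_v\sim\mathcal N(0,I_m/m)$. Given these, draw $\chi\sim\mathrm{Bernoulli}(p)$ and independent $\xi_v\sim\mathcal N(0,I_m)$. In order of increasing length, set
$$x_v=\begin{cases}\theta_v+\sigma\xi_v&\text{if }x\text{ is active at }v,\\0&\text{otherwise.}\end{cases}$$

### C.2 The scheme

There are $J$ phases, and the first starts at the empty word. In a phase starting at $v$, let $I$ indicate that $x$ is active at $v$. Let $u$ denote the direction returned in the current round, and take $\operatorname{sign}0=1$.

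1. **Cutting ($k$ rounds).** Let $B_1$ be the ball of radius $R$ about the origin. In round $l$, let $z_l$ be the centroid of $B_l$ and use $q=I\,(x_v-z_l)$. Set $B_{l+1}=\{y\in B_l:u^\top(y-z_l)\ge0\}$, using $e_1$ in place of $u$ if $u=0$.

2. **Comparison ($k$ rounds).** Start with $z=z_1$. In round $l$, let $\nu$ be the unit vector from $z$ toward $z_l$, or $e_1$ if they coincide. Use
$$q=I\,\big(\nu^\top(x_v-\tfrac12(z+z_l))-\rho\big)\,\nu,$$
and replace $z$ by $z_l$ if $u^\top\nu>0$. At the end put $a=\operatorname{sign}(z)/\sqrt m$, coordinatewise.

3. **Tracking ($m$ rounds).** Start with $\zeta=c_v$. In each round use
$$q=I\operatorname{sign}\big(s_v(x)+a^\top x_v-\zeta\big)\,e_1.$$
Record $\operatorname{sign}(u^\top e_1)$ as the next coordinate of $b$, and add $h$ times this sign to $\zeta$.

The next word is $v$ followed by $(a,b)$, and its center is the final $\zeta$. The scheme does not depend on $\theta$.

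The first stage is the center-of-gravity method (Levin 1965). Grünbaum's (1960) theorem states that each side of a hyperplane through the centroid of a convex body contains at least a $1/e$ fraction of its volume. Therefore
$$\operatorname{vol}B_{k+1}\le(1-1/e)^k(2R)^m.\tag{6}$$
We take $k=\lceil Cm\log(2mJ)\rceil$, which gives the stated length.

### C.3 Typical events

Let $n$ be the number of training examples with $\chi=1$, and let $n_v$ be the number active at $v$. Activity is a function of the observed example alone, so the likelihood factorizes over words. Given $S$ and the rule's randomness, the $\theta_v$ are therefore independent, with
$$\theta_v\sim\mathcal N(\hat\theta_v,I_m/\lambda_v),\qquad\lambda_v=m+n_v/\sigma^2,\qquad\sigma^2\lambda_v\hat\theta_v=\sum_{i\text{ active at }v}x_{i,v}.\tag{7}$$
Under the same conditioning, every direction, visited word and body $B_l$ is fixed. This is why the rule gains nothing from examining other trajectories.

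Write $v_0,\dots,v_J$ for the visited words, and put
$$G=\sigma\sum_{j=1}^J\lambda_{v_{j-1}}\,a_j^\top(\theta_{v_{j-1}}-\hat\theta_{v_{j-1}}).$$
Let $\varepsilon=20c\le1$. We use six events.

**(E1)** $n\le\varepsilon\min\{\sigma m\sqrt J,\sigma^2mJ\}$.

By Markov's inequality, this fails with probability at most $1/20$.

**(E2)** $\|\theta_v\|\le R$ for all $v$.

We have $\mathbb Ee^{m\|\theta_v\|^2/4}=2^{m/2}$. So this fails with probability at most $4^{mJ}2^{m/2}e^{-4mJ}\le2^{-mJ}$.

**(E3)** Every word $w$ of length $J$ satisfies $\sum_{j=1}^J\|\theta_{w_{j-1}}\|_1/\sqrt m\ge J/30$.

A standard normal $g$ has $\mathbb Ee^{-30|g|}\le1/30$. So a sum of $mJ$ independent copies of $|g|$ is below $mJ/30$ with probability at most $(e/30)^{mJ}$. The event fails with probability at most $(4e/30)^{mJ}\le2^{-mJ}$.

**(E4)** For every word $w=((a_l,b_l))_{l\le J}$ and every assignment of indices $j(i)\in\{1,\dots,J\}$ to the $n$ flagged examples,
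$$\sum_ia_{j(i)}^\top\xi_{i,w_{j(i)-1}}\le\sqrt{2n(3mJ+nJ)}.$$

Given the flags, each such sum is $\mathcal N(0,n)$, and there are at most $4^{mJ}J^n$ of them. The event fails with probability at most $2^{-mJ}$.

**(E5)** In each phase, with starting word $v$, we have $\theta_v\notin B_{k+1}$.

On (E1), $\lambda_v\le2mJ$, so the density in (7) is at most $(mJ)^{m/2}$. By (6), the conditional failure probability is at most $J(1-1/e)^k(8J\sqrt m)^m$. This is at most $1/20$ by the choice of $k$.

**(E6)** $|G|\le5\sqrt{J(\sigma^2m+n)}$.

By (7), $G$ is conditionally centered with variance at most $J(\sigma^2m+n)$. The event fails with probability at most $1/25$.

For large $C_0$, all six events hold with probability at least $3/4$. Suppose that they hold and that every strong round is aligned. We derive a contradiction.

### C.4 What alignment forces

For a word $v$ of length $j$, put $\omega_v=\sum_{l\le j}a_l^\top\theta_{v_{l-1}}$. We show by induction that, for $j=1,\dots,J$,
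$$|\omega_{v_j}-c_{v_j}|\le2h,\qquad a_j^\top\theta_{v_{j-1}}\ge\|\theta_{v_{j-1}}\|_1/\sqrt m-14\rho.\tag{8}$$
The first inequality is trivial at $j=0$. Consider a phase starting at $v$, and assume that inequality at all prefixes of $v$.

**Fresh examples stay active.** For a fresh example, $W_j=\sigma\sum_{l\le j}a_l^\top\xi_{v_{l-1}}$ is a Gaussian random walk. Kolmogorov's inequality gives $\Pr(\max_j|W_j|\ge h)\le1/16$. Outside this event, a flagged example has $s_{v_j}=\omega_{v_j}+W_j$ at each prefix of $v$ in turn, and so is active at $v$. Thus $\mathbb EI\ge15p/16$. Since $I$ is independent of $\xi_v$, Lemma 6 applies in the first two stages.

**Cutting.** If every $z_l$ were at distance at least $\rho$ from $\theta_v$, all cutting rounds would be strong and hence aligned. With (E2), this gives $\theta_v\in B_{k+1}$, contrary to (E5). So some $z_l$ is within $\rho$ of $\theta_v$.

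**Comparison.** Put $y=\nu^\top(\theta_v-\frac12(z+z_l))$. The round is strong when $|y-\rho|\ge\rho$.

A replacement therefore implies $y>0$, so the distance from $z$ to $\theta_v$ never increases. A rejection implies $y<2\rho$. For a $z_l$ within $\rho$ of $\theta_v$ we have $y\ge\|z_l-z\|/2-\rho$, so rejecting it implies $\|z_l-z\|<6\rho$.

In either case the final $z$ is within $7\rho$ of $\theta_v$. Hence
$$a^\top\theta_v\ge\|z\|_1/\sqrt m-7\rho\ge\|\theta_v\|_1/\sqrt m-14\rho.$$

**Tracking.** Put $\omega'=\omega_v+a^\top\theta_v$. Initially $|\omega'-\zeta|\le2h+R\le(m+2)h$.

Suppose $|\omega'-\zeta|\ge h$. A flagged example with $\max_j|W_j|<h$ then has $q=\operatorname{sign}(\omega'-\zeta)e_1$. So $\bar\mu$ points in this direction and has norm at least $7p/8$, while $\operatorname{tr}\Sigma\le p$. The round is strong, and $|\omega'-\zeta|$ decreases by $h$.

If instead $|\omega'-\zeta|<h$, the distance after the round is below $2h$. After $m$ rounds it is therefore at most $2h$. This proves (8).

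### C.5 The contradiction

Consider the total
$$U=\sum_{j=1}^J\ \sum_{i\text{ active at }v_{j-1}}a_j^\top\xi_{i,v_{j-1}}.$$
By (7),
$$\sum_{i\text{ active at }v}\xi_{i,v}=\sigma m\theta_v-\sigma\lambda_v(\theta_v-\hat\theta_v).$$
So (8) and (E3) give
$$U\ge\sigma mJ\big(\tfrac1{30}-14\rho\big)-|G|\ge\frac{\sigma mJ}{60}-|G|.$$

For the opposite bound, note that each flagged example is active at the empty word. Let $j(i)$ be the last phase at whose starting word $w$ example $i$ is active. Its contributions before that phase sum to
$$\frac{s_w(x_i)-\omega_w}{\sigma}\le\frac{3h+2h}{\sigma}=20\sqrt J.$$
Event (E4) bounds the sum of the final contributions. Thus $U\le22n\sqrt J+\sqrt{6nmJ}$.

Combining the two bounds with (E6) and then (E1),
$$\frac{\sigma mJ}{60}\le22n\sqrt J+8\sqrt{nmJ}+5\sigma\sqrt{mJ}\le\sigma mJ\Big(22\varepsilon+8\sqrt\varepsilon+\frac5{\sqrt{mJ}}\Big).$$
This is false for small $c$ and large $C_0$, which proves Proposition 7. ∎

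**Deduction of Theorem 3.** Choose an integer $Q\asymp L/\log L$ with $C_1Q\log(2Q)\le L$. For large $L_0$ we have $Q\ge2C_0$. Take
$$\sigma=1,\qquad m=\min\{\lfloor\alpha/\beta\rfloor,Q\},\qquad J=\lfloor Q/m\rfloor,$$
and set $q=0$ in unused rounds. Then $Q/2\le mJ\le Q$, strong rounds are visible, and
$$\min\{m\sqrt J,mJ\}\ge\sqrt{mQ/2}\ge\tfrac12\min\{Q,\sqrt{Q\alpha/\beta}\}.$$
Since $p=4\alpha/\rho^2$, Proposition 7 gives the theorem. ∎

## D Proofs of the Corollaries

**Corollary 4(a).** By (2), a round with $d_{\rm align}\ge d$ is visible for $\alpha=\sqrt d$ and $\beta=\sqrt{d/N}$. Theorem 1 with $\delta=1/(4L)$ gives the upper bound.

For the lower bound, take $Q$ as above and apply Proposition 7 with
$$\alpha=\sqrt d,\qquad m=\min\{N,\lfloor Q^{2/3}\rfloor\},\qquad J=\lfloor Q/m\rfloor,\qquad\sigma=m^{-1/4}.$$
By (4), strong rounds have $d_\parallel\ge\sqrt d\ge d$ and $d_2\ge d$. Since $m^{3/4}\le\sqrt Q$, we obtain $M^*\ge c\,m^{1/4}\sqrt{Q/d}$. Finally, $L\ge N^{3/2}$ gives $m\ge cN/(\log L)^{2/3}$. ∎

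**Corollary 4(b).** The condition implies visibility with $\beta=\alpha/N$, so Theorem 1 gives the upper bound. By (4), the strong rounds in the proof of Theorem 3 satisfy the condition. That proof, with $\beta=\alpha/N$ and $L\ge N$, gives the lower bound. ∎

**Corollary 5.** Use Appendix C with $m=\sigma=p=1$ and $J=\lfloor L/2\rfloor$. Replace cutting and comparison by the single query $I\operatorname{sign}(x_v)$, and let $a$ be the sign of its answer.

If $|\theta_v|\ge\rho$, the mean of this query has the sign of $\theta_v$. Its magnitude is at least $\frac{15}{16}(2\Phi(\rho)-1)>\rho/2$, where $\Phi$ is the normal distribution function. Accuracy $\rho/2$ therefore forces $a\theta_v\ge|\theta_v|-2\rho$ in every phase. It also forces the correct sign in each tracking query whose mean has magnitude at least $7/8$.

So (8) holds, without using (E5), and Section C.5 applies unchanged. ∎

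## E Realization of a Scheme as a Residual Network

Let the residual stream have $N$ working channels, one output channel, and side channels that carry $x$ and the earlier biases. The working and output channels start at zero. Fix a step size $\eta>0$.

At stage $t$, a bias $b_t\in\mathbb R^N$ is added to the working channels. A fixed residual block then adds
$$b_t^\top q_t(x;-b_1/\eta,\dots,-b_{t-1}/\eta)$$
to the output channel, copies $b_t$ to the side channels, and clears the working channels. The loss is the final value of the output channel.

All biases start at zero, and round $t$ sets $b_t=-\eta u_t$. During that round the later biases vanish, so the loss is affine in $b_t$ with gradient $q_t(x;u_1,\dots,u_{t-1})$. Each round is thus a function-preserving insertion of an additive output parameter, of the kind used by Zhang et al. (2026). In this realization $N$ counts the channels on which the inserted parameter acts.
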